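# Additive Entropy Learning in Two-Stage Trials: Minimax Rates and a Dimension Threshold for Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Song, Li and Zeng (2019) derived root-$n$ inference for entropy learning of linear treatment rules and asked for a similar theory for additive and partly linear rules. We determine how far such a theory can go in a two-stage randomized trial with a linear first-stage rule and a second-stage rule that is additive in $d$ continuous covariates. Suppose the components have $s\ge3$ bounded derivatives and nondegenerate critical points, and the design and decision boundary are regular. The minimax rate for a first-stage coefficient is then $n^{-s/(2s+1)}$ for $d=1$, $\sqrt{\log n/n}$ for $d=2$, and $n^{-1/2}$ for $d\ge3$. Thus uniform root-$n$ inference is possible exactly when there are at least three components. The same rates hold for the fraction treated at the second stage and, when $d\ge2$, for the second-stage value. We also give the rate for critical points of any finite order. Entropy learning with splines attains all these rates.

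*Key words and phrases:* Additive model, dynamic treatment regime, entropy learning, level set, minimax lower bound.

## 1. Introduction

A dynamic treatment regime is usually learned backwards, so error in a late decision rule enters every earlier estimate. Outcome weighted learning (Zhao et al., 2012, 2015) treats each step as a weighted classification problem. Jiang et al. (2019), henceforth JSLZ, used the entropy loss in this scheme and obtained root-$n$ normal limits for the coefficients and values of linear rules. The first open question in their discussion is whether similar results hold for partly linear or additive rules.

Existing work suggests a negative answer. An earlier-stage estimating equation integrates over the set where the later decision function is positive. For an unrestricted regression function of sufficiently high smoothness $s$, Chen and Gao (2025) showed that such integrals have minimax rate $n^{-s/(2s+1)}$ in every dimension. Chen, Chen and Gao (2025) developed the corresponding inference for treatment rules, and explained that the root-$n$ rate returns when the integrand vanishes on the decision boundary. Qiao (2021) studied related surface integrals. The familiar benefit of additivity is to reduce a $d$-dimensional rate to a one-dimensional one (Stone, 1986). Here the rate is already one-dimensional.

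We show that additivity nevertheless changes the answer, and that more components make the problem easier. An error in one component is averaged against the projection of the decision boundary onto that coordinate axis. What matters is whether the projection has a square-integrable density. A sphere illustrates the three cases. Its projection consists of two atoms when $d=1$, has the arcsine density when $d=2$, and is uniform when $d=3$. The arcsine density misses square integrability by a logarithm.

We turn this observation into matching lower and upper bounds for general additive rules. For two components we also find the limiting variance, which depends on the curvature of the boundary where it is parallel to an axis. To our knowledge these results are new for $d\ge2$. The rate for $d=1$ is the one found by Chen and Gao.

Several tools come from elsewhere. The linearization by a surface integral follows Chen and Gao (2025), and the use of sieve Riesz representers follows Chen and Liao (2014). An inverse square-root singularity also produces the rate $\sqrt{\log n/n}$ in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998), and our perturbation in the logarithmic case is of the kind used there.

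Section 2 describes the estimator, Section 3 states the results, and Section 4 gives the example behind the lower bound. Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Method

### 2.1 Entropy learning with an additive rule

We observe $n$ independent copies of $(\mathbf X_1,A_1,R_1,\mathbf X_2,A_2,R_2)$, with treatments $A_t\in\{-1,1\}$ and positive rewards $R_t$. The vector $\mathbf X_2$ takes values $x=(x_1,\dots,x_d)\in[0,1]^d$. Inside expectations, functions of $x$ are evaluated at $\mathbf X_2$. Let $\pi_t$ be the known randomization probability of the treatment received at stage $t$. Put
$$W_2=R_2/\pi_2,\qquad W_1=(R_1+R_2)/(\pi_1\pi_2),\qquad Y_t=(A_t+1)/2,\qquad \mathbf X_1^*=(1,\mathbf X_1^\top)^\top .$$
The entropy loss is $\ell(a,y)=\log(1+e^y)-(a+1)y/2$. Write $\Lambda(y)=e^y/(1+e^y)$ and $\operatorname{sgn}0=-1$.

Fix a nonempty set $J\subset\{1,\dots,d\}$. Let $\mathcal G$ consist of the functions $\sum_jg_j(x_j)$ with $g_j$ continuous for $j\in J$ and affine for $j\notin J$. This covers additive and partly linear rules. The population version of the JSLZ recursion is
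$$f=\arg\min_{g\in\mathcal G}\mathbb E\,W_2\ell(A_2,g),\qquad 
\beta=\arg\min_{\mathbf b}\mathbb E\,W_1D\,\ell(A_1,\mathbf X_1^{*\top}\mathbf b),\tag{2.1}$$
where $D=I(A_2=\operatorname{sgn}f)$. We call the working models *correctly specified* if these solutions also minimize the two criteria over all functions of $\mathbf X_2$ and of $\mathbf X_1$, respectively.

Our target $\tau$ is one of the following:

- a coordinate $\beta_l$ of $\beta$;
- the second-stage value $V=\mathbb E\,W_2D$ of the rule $\operatorname{sgn}f$;
- the treated fraction $m=P\{f(\mathbf X_2)>0\}$.

Let $\mathbb S_K$ be the splines of degree $s$ on $K$ equal subintervals of $[0,1]$, with $K$ a power of two. Let $\mathcal G_K$ be the subspace of $\mathcal G$ with $g_j\in\mathbb S_K$ for $j\in J$. Replacing $\mathcal G$ by $\mathcal G_K$ and $\mathbb E$ by the sample mean $\mathbb P_n$ defines $\hat f,\hat D,\hat\beta$ and $\hat\tau$. The computation consists of two weighted logistic regressions.

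### 2.2 The boundary term

Put
$$\psi=W_1\{Y_1-\Lambda(\mathbf X_1^{*\top}\beta)\}\mathbf X_1^*,\qquad \mathbf I=\mathbb E\,W_1D\Lambda'(\mathbf X_1^{*\top}\beta)\mathbf X_1^*\mathbf X_1^{*\top}.$$
In the following table, $\phi$ is the influence function that $\hat\tau$ would have if $f$ were known, and $U$ is the coefficient of $I(f>0)$ in $\phi$.

| $\tau$ | $\phi$ | $U$ |
|---|---|---|
| $\beta_l$ | $D(\mathbf I^{-1}\psi)_l$ | $A_2(\mathbf I^{-1}\psi)_l$ |
| $V$ | $DW_2-V$ | $A_2W_2$ |
| $m$ | $I(f>0)-m$ | $1$ |

Let $p$ be the density of $\mathbf X_2$, and define
$$\xi=W_2\{Y_2-\Lambda(f)\},\quad \kappa(x)=p(x)\Lambda'\{f(x)\}\mathbb E(W_2\mid\mathbf X_2=x),\quad w(x)=p(x)\mathbb E(U\mid \mathbf X_2=x).$$
Let $\mu_y$ be surface measure on $\{f=y\}$ divided by $|\nabla f|$, and write $\mu_y(u)=\int u\,d\mu_y$. An error $\delta$ in the decision function has first-order effect
$$L(\delta)=\mu_0(w\delta).$$
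Write $\langle u,v\rangle=\int uv\kappa\,dx$, with norm $\|\cdot\|$. Let $v_K\in\mathcal G_K$ satisfy $\langle v_K,\delta\rangle=L(\delta)$ for all $\delta\in\mathcal G_K$, and put $\sigma_K^2=\mathbb E(\phi+\xi v_K)^2$.

To estimate this variance, let $\mathbf B$ be any basis of $\mathcal G_K$, and let $\omega_b(y)=b^{-1}(1-|y|/b)_+$ with $b=n^{-1/4}$. With hats denoting plug-in versions, set
$$\hat v=\mathbf B^\top\{\mathbb P_nW_2\Lambda'(\hat f)\mathbf B\mathbf B^\top\}^{-1}\,\mathbb P_n\{\hat U\omega_b(\hat f)\mathbf B\},\qquad \hat\sigma^2=\mathbb P_n(\hat\phi+\hat\xi\hat v)^2 .$$
The JSLZ variance formulas are obtained by dropping $\hat\xi\hat v$.

## 3. Asymptotic Theory for Additive Decisions

### 3.1 Minimax rates

Fix an integer $s\ge3$, a constant $M>1$, and integers $k_1,\dots,k_d\ge1$ with $k_j=1$ for $j\notin J$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

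**(C1)** $|\mathbf X_1|\le M$, the eigenvalues of $\mathbb E\mathbf X_1^*\mathbf X_1^{*\top}$ are at least $1/M$, and $1/M\le R_t\le M$. Given the history, each treatment has probability at least $1/M$.

**(C2)** The minimizer $f=\sum_jg_j$ exists, and $\|g_j\|_{C^s}\le M$.

**(C3)** $1/M\le p\le M$. For $H=1,\ W_2,\ A_2W_2$ and $A_2\psi$, the function $p(x)\mathbb E(H\mid\mathbf X_2=x)$ is $M$-Lipschitz.

**(C4)** There are sets $Z_j\subset[0,1]$ of at most $M$ points, containing $0$ and $1$, such that $r_j(t)=\operatorname{dist}(t,Z_j)$ satisfies
$$|g_j'(t)|\ge r_j(t)^{k_j-1}/M,\qquad r_j(t)|g_j''(t)|\le M|g_j'(t)|\qquad(t\notin Z_j).$$
Moreover, $|f|\ge1/M$ on the finite grid $Z_1\times\dots\times Z_d$.

**Remark 1.** Take $Z_j$ to be the endpoints and the critical points of $g_j$. Then $k_j=1$ covers a nonvanishing derivative, and $k_j=2$ covers nondegenerate critical points. Every nonconstant function analytic on $[0,1]$ satisfies the displayed inequalities for some $k_j$ and $M$. The function $f$ vanishes somewhere on the grid for only finitely many values of its intercept.

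JSLZ remove the boundary term by their assumption (A3), under which the density of the decision function vanishes at zero. That assumption is unavailable here. By Lemma 1 below, this density equals $\mu_0(p)$ at zero, which is positive whenever $f$ changes sign.

Define
$$\theta=\min_{i\in J}\sum_{j\ne i}\frac1{k_j},\qquad
\alpha_n=\begin{cases}n^{-(s+\theta)/(2s+1)},&\theta<1/2,\\ \sqrt{\log n/n},&\theta=1/2,\\ n^{-1/2},&\theta>1/2.\end{cases}$$

**Theorem 1.** *Let $\tau$ be $\beta_l$ or $m$, or let $\tau=V$ and $d\ge2$. If $M$ is sufficiently large, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P}P(|\tilde\tau-\tau|\ge c\alpha_n)\ge\frac14,$$
*where the infimum is over all estimators. For $\beta_l$ and $m$, the bound holds even on the subclass where both working models are correctly specified.*

**Theorem 2.** *If $K\asymp n^{1/(2s+1)}$, then $\hat\tau-\tau=O_p(\alpha_n)$ uniformly over $\mathcal P$, for each of the three targets.*

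This $K$ is the usual choice for estimating $f$ itself, and the estimator does not use the $k_j$. When every $k_j=2$ we have $\theta=(d-1)/2$, which gives the three rates in the abstract. When every $k_j=k$, the root-$n$ rate is attainable if and only if $d>1+k/2$. A partly linear rule satisfying (C4) has $\theta\ge1$, so it always admits the root-$n$ rate.

### 3.2 Confidence intervals

Put $\gamma=\min(\theta,3/4)$. Theorem 2 and the remaining results rest on the following expansion.

**Proposition 1.** *Suppose $n^{1/(2s+1)}=O(K)$ and $K=o(n^{1/6})$. Uniformly over $\mathcal P$,*
$$\hat\tau-\tau=\mathbb P_n(\phi+\xi v_K)+\Delta_K+o_p\{(1+\|v_K\|)n^{-1/2}\},$$
*where $\mathbb E(\phi+\xi v_K)=0$,*
$$|\Delta_K|\le CK^{-s-\gamma},\qquad \|v_K\|^2\le C\sum_{\nu=0}^{\log_2K}2^{\nu(1-2\gamma)}.\tag{3.1}$$
*If $w=0$ on $\{f=0\}$, then $v_K=0$ and $\Delta_K=0$.*

**Theorem 3.** *Suppose $\theta\ge1/2$, $K/n^{1/(2s+1)}\to\infty$ and $K=o(n^{1/6})$. For $\tau=\beta_l$, uniformly over $\mathcal P$,*
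$$\sqrt n(\hat\tau-\tau)/\hat\sigma\to N(0,1),\qquad \hat\sigma/\sqrt n=O_p(\alpha_n).$$
*For $V$ and $m$, the same holds uniformly over any subclass on which $\sigma_K$ is bounded away from zero.*

**Remark 2.** When $w$ vanishes on the boundary, Proposition 1 gives the JSLZ limit in every dimension. For $V$ this happens under correct specification at stage two. That is automatic when $d=1$, which explains the exception in Theorem 1. For $\beta_l$ it happens if the stage-two treatment effect *given the full history* is $O(|f|)$. Correct specification given $\mathbf X_2$ alone does not suffice, as Section 4 shows.

### 3.3 The case of two components

Let $d=2$, $J=\{1,2\}$ and $k_1=k_2=2$. Call $z$ a *tangent point* if $f(z)=0$ and $g_j'(z_j)=0$ for one index $j$. Write $i$ for the other index, so that the boundary is tangent at $z$ to the line $x_i=z_i$. There are finitely many tangent points, and every closed boundary curve contains some. Let $\kappa_i(t)$ and $\varsigma_i(t)$ be the integrals over the line $x_i=t$ of $\kappa$ and of $\varsigma(x)=p(x)\mathbb E(\xi^2\mid\mathbf X_2=x)$.

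**Theorem 4.** *In this setting, fix $P\in\mathcal P$ with $\varsigma$ continuous. Suppose the tangent points are interior to the square and have distinct tangent lines. If $K\asymp n^{1/(2s+1)}$, then*
$$\sqrt{\frac n{\log n}}\,(\hat\tau-\tau)\to N\Big(0,\frac{\Omega}{2s+1}\Big),\qquad 
\Omega=\sum_{z}\frac{2\,w(z)^2\,\varsigma_i(z_i)}{|g_i'(z_i)g_j''(z_j)|\,\kappa_i(z_i)^2},$$
*where the sum is over tangent points.*

The factor $|g_i'g_j''|$ is $|\nabla f|^2$ times the curvature of the boundary. If $\Omega>0$, any interval centered at $\hat\tau$ with length $O_p(n^{-1/2})$ has coverage tending to zero. This includes an interval computed from the JSLZ formulas.

## 4. An Example

The following trial resembles Model 3 of JSLZ, whose second-stage reward also contains an interaction with $A_1$ that the second-stage rule does not use.

Let $A_1$, $A_2$ and the coordinates of $\mathbf X_1$ be independent fair signs. Let $\mathbf X_2$ be uniform and independent of them. Let $T$ be the $l$th coordinate of $\mathbf X_1^*$, so $T=1$ for the intercept. Set $R_1=1$, and let $R_2\in\{1,5\}$ have conditional mean
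$$3+\tfrac12TA_1A_2+A_2\{3\tanh(f/2)+q\}.\tag{4.1}$$
Here $f\in\mathcal G$ with $\|f\|_\infty\le1/2$. The function $q$ is smooth, satisfies $\|q\|_\infty\le1/4$, and is orthogonal to $\mathcal G$ in $L^2(dx)$. The mean (4.1) lies in $[3/2,9/2]$. Call this law $P_{f,q}$.

Since $6\Lambda(f)=3+3\tanh(f/2)$, we have $\mathbb E(\xi\mid\mathbf X_2)=q$. By strict convexity, $f$ is the minimizer in (2.1). It is the unrestricted minimizer when $q=0$. Direct calculation gives
$$m=\int I(f>0),\qquad V=3+3\int|\tanh(f/2)|+2\int q\,I(f>0).\tag{4.2}$$
At stage one, $\mathbb E\{W_1D\,I(A_1=a)\mid\mathbf X_1\}=1+V+aT(m-1/2)$. The unrestricted minimizer is the log ratio of these two weights, which is a multiple of $T$. The first-stage model is therefore correct, and
$$\beta_l=2\operatorname{artanh}\frac{m-1/2}{1+V}.\tag{4.3}$$
The conditional means in (C3) are affine in $3\tanh(f/2)+q$, with bounded coefficients. Thus $P_{f,q}\in\mathcal P$ for large $M$ whenever $f$ satisfies (C2) and (C4).

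For instance, take $d=2$, $q=0$ and $f(x)=1/9-\sum_j(x_j-1/2)^2$. The boundary is a circle with four tangent points. On it, $\mathbb E(A_2\psi\mid\mathbf X_2)$ is the $l$th unit vector, so $w=(\mathbf I^{-1})_{ll}>0$ for the target $\beta_l$. By Theorem 4, the uncorrected Wald interval for $\beta_l$ has limiting coverage zero, although both working models are correct. The interval of Theorem 3 is asymptotically exact.

## 5. Discussion

Under (C1)–(C4), root-$n$ inference for first-stage coefficients extends to additive rules exactly when $\theta>1/2$, and the variance then needs a boundary term. When $\theta\le1/2$, no estimator of these coefficients attains the root-$n$ rate uniformly.

The results concern two stages, a linear first stage, continuous second-stage covariates and known smoothness $s\ge3$. We have not treated several consecutive additive stages, where singularities from different boundaries may interact. The variance in Theorem 4 is that of entropy learning, and we do not claim that its constant is optimal.

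## Supplementary Materials

Constants $c,C>0$ and stochastic orders are uniform over $\mathcal P$, except in Sections S2 and S5, where they may depend on the fixed function or law. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use Lebesgue measure, and $\|\cdot\|\asymp\|\cdot\|_2$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

We use the following facts about splines (Schumaker, 2007). The B-splines $B_\nu$ are nonnegative, sum to one, and have supports of length at most $C/K$. For $v=\sum c_\nu B_\nu\in\mathbb S_K$,
$$\|v\|_2^2\asymp K^{-1}\sum c_\nu^2,\qquad \|v\|_\infty\le CK^{1/2}\|v\|_2,\qquad \|v\|_{\rm Lip}\le CK\|v\|_\infty .$$
The $L^2(dx)$ projection $\Pi_K$ onto $\mathbb S_K$ is bounded in supremum norm uniformly in $K$ (Shadrin, 2001). Together with standard spline approximation, this gives
$$\|\Pi_Kg-g\|_\infty+K^{-1}\|\Pi_Kg-g\|_{\rm Lip}\le CK^{-s}\|g\|_{C^s}.$$
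Each $v\in\mathcal G_K$ can be written as $\sum v_j(x_j)$ with $\|v_j\|_2\le\|v\|_2$, by centering all components but one. Hence $\|v\|_\infty+K^{-1}\|v\|_{\rm Lip}\le CK^{1/2}\|v\|$ on $\mathcal G_K$.

### S1. Geometry of the boundary

For $i\in J$, put $\rho_i(x)=\sum_{j\ne i}r_j(x_j)^{k_j}$.

**Lemma 1.** *Let $c_0=1/(4dM^2)$. For $|y|\le c_0$, the measure $\mu_y$ has mass at most $C$, and the following hold.*

*(i) For bounded $u$, $\int_{|f|\le c_0}u\,dx=\int_{-c_0}^{c_0}\mu_y(u)\,dy$. Also $|\mu_y(u)-\mu_0(u)|\le C|y|\,\|u\|_{\rm Lip}$.*

*(ii) If $\|\delta\|_\infty\le c_0$, then*
$$\Big|\int u\{I(f+\delta>0)-I(f>0)\}\,dx-\mu_0(u\delta)\Big|\le C\|u\|_{\rm Lip}\|\delta\|_\infty\|\delta\|_{\rm Lip}.$$

*(iii) $\mu_y(\rho_i\le t)\le Ct^\gamma$ for all $t>0$ and $i\in J$.*

*Proof.* If $r_j(x_j)<2c_0$ for every $j$, comparison with the nearest grid point gives $|f(x)|\ge1/M-2dMc_0>c_0$. Therefore the Lipschitz functions
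$$\chi_j=\frac{(r_j-c_0)_+}{\max\{c_0,\sum_{j'}(r_{j'}-c_0)_+\}}$$
sum to one on $\{|f|\le c_0\}$.

The set $\{r_j\ge c_0\}$ consists of at most $M$ intervals $\mathcal I$. On each of them $|g_j'|\ge c$, and $\chi_j$ vanishes at the endpoints. Fix $j$, $\mathcal I$ and the remaining coordinates $x_{-j}$. Let $x(y)$ be the point with $x_j\in\mathcal I$ and $f=y$, extended as a constant beyond either end of its range. Then $x(y)$ is $C$-Lipschitz. The function $a(y)=(u\chi_j/|g_j'|)\{x(y)\}$ vanishes outside that range and has $\|a\|_{\rm Lip}\le C\|u\|_{\rm Lip}$. Writing the level set as a graph over $x_{-j}$ gives
$$\mu_y(u)=\sum_{j,\mathcal I}\int a(y)\,dx_{-j}.\tag{S.1}$$
This formula and the substitution $y=f(x)$ prove the mass bound and (i).

For (ii), put $\tilde\delta(y)=\delta\{x(y)\}$. Each line contributes
$$\int a(y)\big[I\{y+\tilde\delta(y)>0\}-I(y>0)\big]dy .$$
Replacing $\tilde\delta(y)$ by $\tilde\delta(0)$ changes the integrand only if $|y|\le\|\delta\|_\infty$ and $|y+\tilde\delta(0)|\le C\|\delta\|_\infty\|\delta\|_{\rm Lip}$. After this replacement, the integral is $a(0)\tilde\delta(0)+O(\|a\|_{\rm Lip}\|\delta\|_\infty^2)$. Summing by (S.1) proves (ii).

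For (iii), the mass bound lets us assume $t<\min_jc_0^{k_j}$. On $\{\rho_i\le t\}$ we then have $\chi_j=0$ for $j\ne i$. By (S.1), the measure of this set is at most $C$ times the volume of $\{x_{-i}:r_j\le t^{1/k_j}\text{ for all }j\ne i\}$. That volume is at most $Ct^{\gamma}$. ∎

The next lemma is where additivity produces its gain. Functions of one variable are read as functions of $x_i$.

**Lemma 2.** *Let $i\in J$. If $e$ is Lipschitz and orthogonal to $\mathbb S_K$ in $L^2[0,1]$, then $|L(e)|\le CK^{-\gamma}\|e\|_\infty$. Consequently, the bound on $\|v_K\|$ in (3.1) holds.*

*Proof.* Put $h=1/K$ and $\bar e(t)=\int_0^te$. Then $\bar e(0)=\bar e(1)=0$. The sum of the B-splines whose supports meet $[0,t]$ is within $Ch$ of $I_{[0,t]}$ in $L^1$. Orthogonality therefore gives $\|\bar e\|_\infty\le Ch\|e\|_\infty$.

Let $\eta_j=r_j^{k_j}/g_j'$ off $Z_j$, and $\eta_j=0$ on $Z_j$. By (C4), $|\eta_j|\le Mr_j$ and $|\eta_j'|\le k_jM+M^2$ almost everywhere, so $\eta_j$ is Lipschitz. Define a Lipschitz vector field $F$ by
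$$F_i=\frac{\rho_i}{\rho_i+h},\qquad F_j=-\frac{g_i'(x_i)\,\eta_j(x_j)}{\rho_i+h}\quad(j\ne i).$$
Then $F\cdot\nabla f=0$. For $j\ne i$, $F_j$ vanishes on the faces $x_j\in\{0,1\}$. Since $\partial_iF_i=0$ and $|\eta_j\partial_j\rho_i|\le C\rho_i$, we have $|\operatorname{div}(wF)|\le C/(\rho_i+h)$ almost everywhere.

For $0<b<c_0$, the field $\bar e(x_i)\,\omega_b(f)\,wF$ has zero normal component on the faces of the cube. The divergence theorem gives
$$\int\omega_b(f)\,we\,dx=\int\omega_b(f)\Big\{\frac{h\,we}{\rho_i+h}-\bar e\operatorname{div}(wF)\Big\}dx .$$
By Lemma 1(i) and (iii), the absolute value of the right side is at most
$$Ch\|e\|_\infty\sup_{|y|\le b}\mu_y\Big(\frac1{\rho_i+h}\Big)\le Ch\|e\|_\infty\int_0^\infty\frac{t^\gamma\,dt}{(t+h)^2}\le Ch^\gamma\|e\|_\infty .$$
Letting $b\to0$ proves the first claim.

Decompose $v\in\mathbb S_K$ into the orthogonal pieces $v^{(0)}=\Pi_1v$ and $v^{(\nu)}=(\Pi_{2^\nu}-\Pi_{2^{\nu-1}})v$, for $1\le\nu\le\log_2K$. The first claim, or the mass bound when $\nu=0$, gives
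$$|L(v^{(\nu)})|\le C2^{-\nu\gamma}\|v^{(\nu)}\|_\infty\le C2^{\nu(1/2-\gamma)}\|v^{(\nu)}\|_2 .$$
Apply Cauchy–Schwarz and sum over components, noting that $L$ is bounded on affine functions. This bounds the norm of $L$ on $\mathcal G_K$, which equals $\|v_K\|$. ∎

### S2. Proof of Theorem 1

We compare $P_{f,q}$ with $P_{f+\delta,q}$. The Bernoulli probabilities in (4.1) lie in $[1/8,7/8]$, so the Kullback–Leibler divergence between the $n$-fold products is at most $Cn\|\delta\|_2^2$. Below, $n\|\delta\|_2^2\le C\epsilon^2$, and we fix $\epsilon>0$ so that the divergence is at most $1/2$. By Pinsker's inequality and Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), it suffices to separate the two targets by a multiple of $\alpha_n$.

*The case $\theta>1/2$.* Take $q=0$ and $\delta=\epsilon n^{-1/2}$. Let $f$ be affine, with nonzero slopes, no zero at a vertex, and $\|f\|_\infty<1/2$. For $m$, let $f$ change sign. For $V$ and $\beta_l$, let $f$ be positive throughout. Equations (4.2) and (4.3) give a separation of order $n^{-1/2}$.

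*The case $\theta\le1/2$.* Let $i$ attain the minimum defining $\theta$. Then $k_j\ge2$ for $j\ne i$, and $J=\{1,\dots,d\}$. Take any $f$ satisfying (C2), (C4) and $\|f\|_\infty<1/2$ that has a zero $z$ with
$$|g_j(t)-g_j(z_j)|\le C|t-z_j|^{k_j}\qquad(j\ne i).$$
One such function is $(x_i-\tfrac12)/4+\sum_{j\ne i}(x_j-\tfrac12)^{k_j}/(8d)$.

Here $z_j\in Z_j$ for $j\ne i$, so $r_i(z_i)\ge2c_0$, and $\chi_i=1$ on the boundary near $z$. If $|x_j-z_j|\le ct^{1/k_j}$ for all $j\ne i$, the equation $f(x)=0$ has a root with $|x_i-z_i|\le t$. Thus, for any fixed neighborhood $N$ of $z$ and all $t$ below some $t_0>0$, (S.1) gives
$$\mu_0\{x\in N:|x_i-z_i|\le t\}\ge ct^\theta.\tag{S.2}$$

Let $\zeta\ge0$ be smooth, equal to one near zero, and supported in $[-c_0,c_0]$. With $h=n^{-1/(2s+1)}$ and $t=x_i-z_i$, set
$$\delta(x)=\begin{cases}\epsilon h^s\zeta(t/h),&\theta<1/2,\\ \epsilon(n\log n)^{-1/2}(h^2+t^2)^{-1/4}\zeta(t),&\theta=1/2.\end{cases}$$
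In both cases $n\|\delta\|_2^2\le C\epsilon^2$, and the derivative of order $\nu\le s$ is bounded by $C\epsilon h^{s-\nu}$. The perturbation vanishes on $Z_i$, and $|g_i'|\ge c$ on its support. Hence $f+\delta$ satisfies (C2) and (C4) for large $n$, after a fixed enlargement of $M$.

For $\theta<1/2$, (S.2) gives $\int_N\delta\,d\mu_0\ge c\epsilon h^{s+\theta}$. For $\theta=1/2$, the derivative of $(h^2+t^2)^{-1/4}$ is at most $-ct^{-3/2}$ when $t\ge h$. Taking $N$ small enough that $\zeta=1$ on it, Fubini's theorem and (S.2) give
$$\int_N\delta\,d\mu_0\ge\frac{c\epsilon}{\sqrt{n\log n}}\int_h^{t_0}t^{-3/2}\,t^{1/2}\,dt .$$
In both cases, therefore,
$$\int_N\delta\,d\mu_0\ge c\epsilon\alpha_n.\tag{S.3}$$
The remainder in Lemma 1(ii) is $O(h^{2s-1})=o(\alpha_n)$. The change in $\int|\tanh(f/2)|$ is at most $\|\delta\|_2=o(\alpha_n)$. With $q=0$, equations (4.2), (4.3) and (S.3) separate both $m$ and $\beta_l$ by $c\epsilon\alpha_n$. Both laws are correctly specified.

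For $V$ with $d\ge2$, the same argument applies once we find an admissible $q$ with $q(z)>0$ and $q\ge0$ on $\{f=0\}$. The components of $f$ are nonconstant, so we can choose $z_{-i}'$ and then $z_i'$ such that $f$ is nonzero at $(z_i,z_{-i}')$, $(z_i',z_{-i})$ and $(z_i',z_{-i}')$. Let $q_1(x_i)$ be a smooth positive bump at $z_i$ minus a bump of equal integral at $z_i'$. Define $q_2(x_{-i})$ likewise. Both factors integrate to zero, so $q=q_1q_2$ is orthogonal to $\mathcal G$. For narrow bumps, only the positive block around $z$ meets the boundary. Rescaling gives $\|q\|_\infty\le1/4$. ∎

### S3. Proofs of Proposition 1 and Theorem 2

Put $\varepsilon_n=K/\sqrt n$. The conditions on $K$ imply $K^{-s}\le C\sqrt{K/n}$ and $K\varepsilon_n^2=o(n^{-1/2})$. The first-order conditions in (2.1) give $\mathbb E\phi=0$ and $\mathbb E\xi v=0$ for $v\in\mathcal G$.

*Step 1: approximation.* Let $e_j=\Pi_Kg_j-g_j$, which is zero for $j\notin J$. Put $e=\sum_je_j$, $f_K=f+e$ and $\Delta_K=L(e)$. Lemma 2 gives $|\Delta_K|\le CK^{-s-\gamma}$. We also claim that
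$$|\langle e,v\rangle|\le CK^{-s-1}\|v\|\qquad(v\in\mathcal G_K).\tag{S.4}$$
Fix $j\in J$ and $x_{-j}$, and write $v=\sum c_\nu B_\nu$ as a function of $x_j$. Choose $t_\nu$ in the support of $B_\nu$. As $\kappa$ is Lipschitz, $\kappa v$ differs from the spline $\sum c_\nu\kappa(t_\nu,x_{-j})B_\nu$ by at most $CK^{-1}\sum|c_\nu|B_\nu$. The $L^2$ norm of this bound is at most $CK^{-1}\|v(\cdot,x_{-j})\|_2$. Since $e_j\perp\mathbb S_K$, integrating over $x_{-j}$ proves (S.4).

*Step 2: the second-stage fit.* Take $\mathbf B$ orthonormal for $\langle\cdot,\cdot\rangle$, so that $|\mathbf B(x)|^2\le CK$. The negative gradient of the empirical criterion at $f_K$ is
$$\mathbf S=\mathbb P_nW_2\{Y_2-\Lambda(f_K)\}\mathbf B .$$
Its mean has norm $O(K^{-s})$ and its total variance is $O(K/n)$, so $|\mathbf S|=O_p(\sqrt{K/n})$.

The matrix $\mathbb P_nW_2\Lambda'(f)\mathbf B\mathbf B^\top$ has mean $\mathrm{Id}$ and mean squared Frobenius error $O(K^2/n)$. Also $|(\log\Lambda')'|\le1$. Hence, for each fixed $C'$, the Hessian at $f_K+\mathbf B^\top\mathbf c$ is $\mathrm{Id}+O_p(\varepsilon_n)$ in operator norm, uniformly over $|\mathbf c|\le C'\sqrt{K/n}$. By convexity, a unique minimizer $\hat f=f_K+\mathbf B^\top\hat{\mathbf c}$ exists with probability tending to one, and
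$$|\hat{\mathbf c}-\mathbf S|=O_p(\varepsilon_n\sqrt{K/n})=o_p(n^{-1/2}),\qquad \|\hat f-f\|_\infty+K^{-1}\|\hat f-f\|_{\rm Lip}=O_p(\varepsilon_n).$$

Let $\boldsymbol\lambda=L(\mathbf B)$, so $v_K=\mathbf B^\top\boldsymbol\lambda$ and $|\boldsymbol\lambda|=\|v_K\|$. Then
$$\boldsymbol\lambda^\top\mathbf S=\mathbb P_n\xi v_K-\mathbb P_nW_2\{\Lambda(f_K)-\Lambda(f)\}v_K .$$
The last average has mean $\langle e,v_K\rangle+O(K^{-2s}\|v_K\|)$ and standard deviation $O(K^{-s}\|v_K\|/\sqrt n)$. By (S.4),
$$L(\hat f-f)=\mathbb P_n\xi v_K+\Delta_K+o_p\{(1+\|v_K\|)n^{-1/2}\}.\tag{S.5}$$

*Step 3: the first-stage fit.* Since $\ell(1,y)+\ell(-1,y)\ge|y|$, (C1) bounds the first-stage risk at $\mathbf b$ below by $c|\mathbf b|$. Thus $\beta$ exists, $|\beta|\le C$, and the eigenvalues of $\mathbf I$ lie in $[c,C]$.

Lemma 1(i) gives $P(|f|\le t)\le Ct$, so $\mathbb P_n|\hat D-D|=O_p(\varepsilon_n)$. The empirical score $\mathbb P_n\hat D\psi$ is therefore $O_p(\varepsilon_n)$. The Hessian is $\mathbf I+O_p(\varepsilon_n)$ on balls of radius $O(\varepsilon_n)$ about $\beta$. Convexity gives
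$$\hat\beta-\beta=\mathbf I^{-1}\mathbb P_n\hat D\psi+O_p(\varepsilon_n^2).$$
For all three targets, it follows that
$$\hat\tau-\tau=\mathbb P_n\phi+\mathbb P_nU\{I(\hat f>0)-I(f>0)\}+o_p(n^{-1/2}).\tag{S.6}$$

*Step 4: linearization.* The sets $\{g>0\}$, $g\in\mathcal G_K$, have VC dimension at most $CK$. Consider the functions
$$U\{I(g>0)-I(f>0)\}\,I(|f|\le C'\varepsilon_n),\qquad g\in\mathcal G_K .$$
Their uniform entropy integral is $O(\sqrt K)$, and their envelope has second moment $O(\varepsilon_n)$. The expected supremum of the empirical process is at most a constant times the entropy integral times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). We may therefore replace the second average in (S.6) by
$$\int w\{I(\hat f>0)-I(f>0)\}\,dx,$$
with error $O_p(\sqrt{K\varepsilon_n/n})=o_p(n^{-1/2})$. By Lemma 1(ii), this integral is $L(\hat f-f)+O_p(K\varepsilon_n^2)$. Now (S.5) gives the expansion. If $w=0$ on the boundary, then $L=0$, which proves the last assertion of Proposition 1.

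For Theorem 2, note that $K\asymp n^{1/(2s+1)}$ is admissible because $s\ge3$. As $\phi$ and $\xi$ are bounded,
$$\hat\tau-\tau=O_p\{(1+\|v_K\|)n^{-1/2}+K^{-s-\gamma}\}.$$
In the three cases defining $\alpha_n$, (3.1) bounds $\|v_K\|$ by $CK^{1/2-\theta}$, $C\sqrt{\log K}$ and $C$, respectively. Since $n^{-1/2}\asymp K^{-s-1/2}$, the error is $O_p(\alpha_n)$. ∎

### S4. Proof of Theorem 3

We first show that
$$\sigma_K\asymp1+\|v_K\|.\tag{S.7}$$
The upper bound is immediate. Since $|\xi|\ge c$, the triangle inequality gives $\sigma_K\ge c\|v_K\|-C$. It thus suffices to have $\sigma_K\ge c$, which is assumed for $V$ and $m$. For $\beta_l$, $\phi$ vanishes when $D=0$, so
$$\sigma_K^2\ge\mathbb E(1-D)\xi^2v_K^2\ge c\|v_K\|^2 .$$
Also $\mathbb E\phi^2\ge c$ by (C1), so $\sigma_K\ge c-C\|v_K\|$. These two inequalities give $\sigma_K\ge c$.

The variable $G=(\phi+\xi v_K)/\sigma_K$ has mean zero and variance one, and $|G|\le C\sqrt K$ by (S.7). The Berry–Esseen theorem gives $\sqrt n\,\mathbb P_nG\to N(0,1)$ uniformly. Chebyshev's inequality gives $\mathbb P_nG^2\to1$ in probability. Since $\gamma\ge1/2$, the condition on $K$ gives $\sqrt n\Delta_K\to0$.

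It remains to show $\hat\sigma/\sigma_K\to1$. The function $\hat v$ does not depend on the basis, so we use the orthonormal one. Put $\hat{\boldsymbol\lambda}=\mathbb P_n\hat U\omega_b(\hat f)\mathbf B$. Its Euclidean distance from $\boldsymbol\lambda$ has three parts.

1. We have $\sup|\hat U-U|=O_p(\varepsilon_n)$. With probability tending to one, $|\omega_b(\hat f)-\omega_b(f)|\le b^{-2}\|\hat f-f\|_\infty I(|f|\le2b)$. Removing the hats therefore costs $O_p(K^{1/2}\varepsilon_n/b)$.
2. Replacing $\mathbb P_n$ by $\mathbb E$ costs $O_p\{\sqrt{K/(nb)}\}$.
3. For $v\in\mathcal G_K$ with $\|v\|=1$, Lemma 1(i) gives $|\int\omega_b(f)wv\,dx-L(v)|\le CbK^{3/2}$.

Each part is $O_p(K^{3/2}n^{-1/4})=o_p(1)$. The matrix defining $\hat v$ is $\mathrm{Id}+O_p(\varepsilon_n)$, and $|\boldsymbol\lambda|\le C\sqrt K$. Thus the coefficients of $\hat v-v_K$ have norm $o_p(1)$. The matrix $\mathbb P_n\mathbf B\mathbf B^\top$ has norm $O_p(1)$, so $\mathbb P_n(\hat v-v_K)^2=o_p(1)$.

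Finally, $\mathbb P_n(\hat\phi-\phi)^2=O_p(\varepsilon_n)$ and $\sup|(\hat\xi-\xi)v_K|=O_p(K\varepsilon_n)=o_p(1)$. Hence $\hat\sigma=\sigma_K(\mathbb P_nG^2)^{1/2}+o_p(1)$. The length bound follows from (S.7) and (3.1). ∎

### S5. Proof of Theorem 4

Away from tangent points, $d\mu_0=dx_i/|g_j'(x_j)|$ along the boundary. For $v=v_1(x_1)+v_2(x_2)$, we therefore have
$$L(v)=\sum_{i=1}^2\int v_iw_i\,dt,\qquad w_i(t)=\sum_{x:\ f(x)=0,\ x_i=t}\frac{w(x)}{|g_j'(x_j)|}.$$
At a tangent point $z$, (C4) implies $g_j''(z_j)\ne0$ and $g_i'(z_i)\ne0$. For $t$ on one side of $z_i$ there are two nearby roots, and on the other side there are none. By Taylor's theorem, each root is within $C|t-z_i|^{1/2}$ of $z$ and satisfies
$$|g_j'(x_j)|=\{2|g_i'(z_i)g_j''(z_j)|\,|t-z_i|\}^{1/2}\{1+O(|t-z_i|^{1/2})\}.$$
Let $\varphi_z(t)=|t-z_i|^{-1/2}$ on the side with roots, and zero on the other side. Put $c_z=w(z)\{2/|g_i'(z_i)g_j''(z_j)|\}^{1/2}$. Then $w_i$ is a bounded function plus $\sum c_z\varphi_z$, summed over the tangent points with that index $i$.

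Set
$$\varphi_{z,K}=\min(\varphi_z,\sqrt K),\qquad u_K(x)=\sum_zc_z\varphi_{z,K}(x_i)/\kappa_i(z_i).$$
For $v\in\mathcal G_K$ we have $|L(v)-\langle u_K,v\rangle|\le C\|v\|$, by three observations:

- $\|\varphi_z-\varphi_{z,K}\|_1\|v_i\|_\infty\le C\|v\|$;
- $\{\kappa_i-\kappa_i(z_i)\}\varphi_z$ is bounded;
- the cross terms with $v_j$ are at most $C\|\varphi_z\|_1\|v_j\|_1$.

Next, compare $\varphi_{z,K}$ with the spline $\sum_\nu\varphi_{z,K}(t_\nu)B_\nu$. Their difference is at most $\sqrt K$ within $C/K$ of $z_i$, and at most $CK^{-1}|t-z_i|^{-3/2}$ elsewhere. Its $L^2$ norm is bounded. So $u_K$ is within $C$ of its $\langle\cdot,\cdot\rangle$-projection onto $\mathcal G_K$, and that projection is within $C$ of $v_K$. Hence $\|v_K-u_K\|\le C$.

In $\mathbb E\xi^2u_K^2$, products from different tangent points have bounded expectation, because they involve different coordinates or separated singularities. By continuity of $\varsigma$,
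$$\int\varphi_{z,K}^2\varsigma_i\,dt=\{\varsigma_i(z_i)+o(1)\}\log K .$$
Therefore $\sigma_K^2/\log K\to\Omega$.

We have $\log K/\log n\to1/(2s+1)$ and $\Delta_K=O(n^{-1/2})$. If $\Omega>0$, Proposition 1 and the Berry–Esseen argument of Section S4 give the result. If $\Omega=0$, it follows from Proposition 1 and Chebyshev's inequality. ∎
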